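# A Localized Primal-Dual Correction Method for Saddle-Point Problems with a Nonsmooth Nonlinear Coupling Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** For saddle-point problems (SPPs) with a nonlinear coupling operator, the $O(1/t)$ guarantees of primal-dual methods involve bounds on the Jacobian over a region containing the whole trajectory. Such bounds can be exponential in the initial distance $R$ to a solution. This paper proposes a localized primal-dual correction method (LPD-CM) that solves one primal and one dual proximal subproblem per iteration and needs only convexity of the coupling operator. Its iterates converge, and its ergodic gap is $O(M_tR^2/t)$, where $M_t$ is the slope of the coupling operator in a ball of radius $80R/\sqrt t$ around a solution. No global constant, smoothness constant or logarithm appears. The radius is optimal up to a constant factor: with radius $R/(8\sqrt t)$, no deterministic method using these subproblems has any finite guarantee. If the coupling operator $\Phi$ is differentiable at a solution $v^*$, a variant converges globally with any product of regularization factors above $\frac14\|\nabla\Phi(v^*)\|^2$.

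**Keywords:** Saddle-point problem, prediction-correction method, non-Lipschitz coupling, lower complexity bound.

## 1. INTRODUCTION

Convex programs with nonlinear constraints, finite minimax problems and many problems of constrained control lead to saddle-point problems (SPPs) of the form
$$
\min_{v\in\mathcal V}\max_{w\in\mathcal W}\ \mathcal L(v,w):=f(v)+\langle w,\Phi(v)\rangle-g(w). \tag{1}
$$
Throughout, $\mathcal V\subseteq\mathbb R^n$ and $\mathcal W\subseteq\mathbb R^m$ are closed and convex, and $f:\mathcal V\to\mathbb R$ and $g:\mathcal W\to\mathbb R$ are convex and lower semicontinuous. Each component $\phi_i:\mathbb R^n\to\mathbb R$ of $\Phi$ is convex, and $w_i\ge0$ on $\mathcal W$ unless $\phi_i$ is affine. We assume that a saddle point $\eta^*=(v^*,w^*)$ exists, and fix any one. Differentiability is not assumed. Norms are Euclidean or spectral.

For linear $\Phi$, the method of Chambolle and Pock [1] converges when its regularization factors satisfy $rs>\|\nabla\Phi\|^2$. He, Ma, Xu and Yuan [2] lowered the coefficient to $3/4$ by a correction step. Wang and Gong [3] extended this idea to (1). Their generalized primal-dual correction method (GPD-CM) requires $r_ks_k>\frac34\|\nabla\Phi(\tilde v^k)\|^2$ at every predicted point. Their main theorem gives the ergodic bound $\|\eta-\eta^0\|^2_{\Sigma_0}/(2(t+1))$, assuming bounded iterates, a bounded and Lipschitz Jacobian, and a decreasing sequence of metrics $\Sigma_k$. For the factors constructed in [3, Lemma 5] to obtain this decrease, $\Sigma_0$ grows linearly with $t$.

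Bounds with a constant independent of $t$ are known for other methods. Yu and Neely [4] treated nondifferentiable, globally Lipschitz constraints. For smooth $\Phi$, the methods in [5, 6] linearize the coupling and so have a cheaper primal step. Global Lipschitz constants were later avoided by a linesearch [7], by an invariant region [8], and by explicit adaptive steps [9]. The worst-case guarantees of all these methods still involve Lipschitz constants on a set containing the trajectory. Faster growth has been handled for unconstrained monotone operators under an $(L_0,L_1)$-Lipschitz condition [10].

Our starting point is a different result. For minimization, the error of Shor's normalized subgradient method is bounded by the growth of the objective in a ball of radius $R/\sqrt t$ around a minimizer; see Grimmer [11]. This gives a $1/\sqrt t$ rate for locally Lipschitz functions. We show that the same localization is possible for (1) at the rate $1/t$. Put $R=\|\eta^0-\eta^*\|$ and
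$$
M(\rho)=\sup_{0<\|v-v^*\|\le\rho}\frac{\|\Phi(v)-\Phi(v^*)\|}{\|v-v^*\|}<\infty. \tag{2}
$$
We obtain three results.

1. The LPD-CM converges to a saddle point, with no smoothness or boundedness assumption. With parameters chosen for $t$ iterations, its average satisfies, for all $\eta=(v,w)\in\mathcal Z:=\mathcal V\times\mathcal W$,
$$
\mathcal L(\bar v_t,w)-\mathcal L(v,\bar w_t)\le 20\,M\!\left(\frac{80R}{\sqrt t}\right)\frac{(\|\eta-\eta^*\|+6R)^2}{t}. \tag{3}
$$
Given an upper bound on $R$, a doubling scheme needs no knowledge of $M(\cdot)$.
2. If $\Phi$ is differentiable at $v^*$, the threshold $\frac34\|\nabla\Phi(\tilde v^k)\|^2$ along the trajectory can be replaced by $\frac14\|\nabla\Phi(v^*)\|^2$, for every starting point.
3. The order $R/\sqrt t$ of the radius in (3) is optimal for deterministic methods that access (1) through its proximal subproblems.

Section 2 collects the inequalities we need. The method is developed and analyzed in Section 3. Section 4 gives an exponential example and the lower bound, and Section 5 contains concluding remarks.

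## 2. PRELIMINARIES

A *Jacobian* of $\Phi$ at $x$ is a matrix $J$ whose $i$-th row is a subgradient of $\phi_i$ at $x$. At a point of differentiability it equals $\nabla\Phi(x)$. Following [3], write
$$
\Theta(v,w\mid x)=\langle w,\Phi(v)-\Phi(x)-J(v-x)\rangle .
$$
This is linear in $w$ and nonnegative for $w\in\mathcal W$. Subgradients of $\mathcal L(\cdot,w)$ are always taken relative to $\mathcal V$.

**Lemma 1.** Let $y\in\mathcal W$, and let $p$ be a subgradient of $\mathcal L(\cdot,y)$ at $x\in\mathcal V$. There is a Jacobian $J$ at $x$ such that, for all $(v,w)\in\mathcal Z$,
$$
\mathcal L(v,w)-\mathcal L(x,w)\ge\langle p+J^T(w-y),v-x\rangle+\Theta(v,w\mid x). \tag{4}
$$

**Proof.** The functions $y_i\phi_i$ are convex and finite on $\mathbb R^n$. The sum rule therefore gives a Jacobian $J$ with $f(v)-f(x)\ge\langle p-J^Ty,v-x\rangle$ on $\mathcal V$. Add $\langle w,\Phi(v)-\Phi(x)\rangle$ to both sides. ∎

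We measure accuracy by
$$
\operatorname{Gap}(\bar\eta;\eta)=\mathcal L(\bar v,w)-\mathcal L(v,\bar w).
$$
It is convex in $\bar\eta$ and nonnegative when $\eta$ is a saddle point. For differentiable $\Phi$, it equals the variational residual used in [3] plus $\Theta(\bar v,w\mid v)$. Our bounds therefore apply to that residual as well.

For $\tau>0$, let $P_y(u)=\arg\min\{\tau\mathcal L(v,y)+\frac12\|v-u\|^2\mid v\in\mathcal V\}$. Both $P_y$ and $I-P_y$ are nonexpansive. If $\xi$ is a subgradient of $\mathcal L(\cdot,y)$ at $x$, then $x=P_y(x+\tau\xi)$, and hence
$$
\|u-P_y(u)\|\le\tau\|\xi\|+\|u-x-\tau\xi\|. \tag{5}
$$

The next lemma shows that a large Jacobian, at any distance from $v^*$, forces a large value of $\Theta$. For $\rho>0$ and a matrix $A$, define
$$
M_A(\rho)=\|A\|+\frac{\sqrt2}{\rho}\max_{\|u\|=1}\|\Phi(v^*+\rho u)-\Phi(v^*)-\rho Au\|. \tag{6}
$$
In particular, $M_0(\rho)\le\sqrt2M(\rho)$.

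**Lemma 2.** For every $x$, every Jacobian $J$ at $x$, and all $y,w\in\mathcal W$,
$$
\|J^T(w-y)\|\le\frac1\rho\Theta(v^*,y+w\mid x)+M_A(\rho)\|w-y\|. \tag{7}
$$
If $x=v^*$, then $\|J\|\le M_A(\rho)$.

**Proof.** Let $D=\Phi(v^*)-\Phi(x)-J(v^*-x)\ge0$. For a unit vector $u$, convexity gives the componentwise inequalities
$$
\pm\rho(J-A)u\le D+[\Phi(v^*\pm\rho u)-\Phi(v^*)\mp\rho Au].
$$
Take any $\delta\in\mathbb R^m$. Multiply these inequalities by its positive and negative parts $\delta^\pm$, add them, and maximize over $u$. Since $\|\delta^+\|+\|\delta^-\|\le\sqrt2\|\delta\|$, we get
$$
\rho\|J^T\delta\|\le\sum_i|\delta_i|D_i+\rho M_A(\rho)\|\delta\|.
$$
For $\delta=w-y$, each $i$ has $D_i=0$ or $|\delta_i|\le y_i+w_i$, which proves (7). If $x=v^*$, then $D=0$. ∎

## 3. LOCALIZED PRIMAL-DUAL CORRECTION METHOD

We first describe the iteration, then prove its rate, and finally enlarge its steps.

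### 3.1. Prediction and Correction

The method has parameters $\tau,h>0$. Besides $\eta^k=(v^k,w^k)\in\mathbb R^n\times\mathcal W$, it stores a second multiplier $y^k\in\mathcal W$ and a scalar $\sigma_k$. Initially, $y^0=w^0$ and $\sigma_0=\|v^0-P_{w^0}(v^0)\|$.

The prediction step uses the factors $r_k=1/(\tau+b_k)$ and $s_k=1/b_k$:
$$
\tilde v^k=\arg\min\Big\{\mathcal L(v,y^k)+\frac{r_k}2\|v-v^k\|^2\ \Big|\ v\in\mathcal V\Big\}, \tag{8}
$$
$$
\tilde w^k=\arg\max\Big\{\mathcal L(\tilde v^k,w)-\frac{s_k}2\|w-w^k\|^2\ \Big|\ w\in\mathcal W\Big\}. \tag{9}
$$
Set
$$
p^k=r_k(v^k-\tilde v^k),\qquad q^k=J_k^T(\tilde w^k-y^k),\qquad \delta^k=\tilde w^k-w^k. \tag{10}
$$
Here $J_k$ is the Jacobian in the optimality condition of (8), given by Lemma 1. For nonsmooth $\Phi$, solving (8) is understood to include finding $J_k$. We write $\Theta_k(v,w)$ for the corresponding $\Theta(v,w\mid\tilde v^k)$.

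With $\lambda_k=\theta_kb_k$ and $c_k=\lambda_k\|q^k\|$, the correction step is
$$
\begin{aligned}
v^{k+1}&=v^k-\lambda_kp^k-(\lambda_k-\tau\alpha_k)q^k, & w^{k+1}&=w^k+\theta_k\delta^k,\\
y^{k+1}&=y^k+\alpha_k(\tilde w^k-y^k), & \sigma_{k+1}&=(\tau+b_k-\lambda_k)\|p^k\|+\tfrac32c_k .
\end{aligned} \tag{11}
$$
The coefficients are explicit. With $h/0=\infty$, they are
$$
b_k=\tau\min\Big\{2,\frac h{\sigma_k}\Big\},\qquad \theta_k=\min\Big\{1,\frac h{b_k\|q^k\|}\Big\},\qquad \alpha_k=\frac{\lambda_k}{2\tau}. \tag{12}
$$
An iteration is called

- *clipped* if $\theta_k<1$, in which case $c_k=h$;
- *short* if $\theta_k=1$ and $b_k<2\tau$;
- *full* if $\theta_k=1$ and $b_k=2\tau$.

The subproblems are those of the GPD-CM without extrapolation. A relaxed multiplier update also appears in [9], and the clipping follows the idea of normalized subgradient steps. The purpose of $y^k$ is to produce the term $\Theta_k(v^*,y^k+\tilde w^k)$ required by Lemma 2.

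The next two statements use only the following consequences of (12):
$$
b_k\sigma_k\le\tau h,\qquad c_k\le h,\qquad 0<\alpha_k\le\theta_k\le1,\qquad 2\tau\alpha_k\le\lambda_k. \tag{13}
$$
For the analysis, put $x^k=P_{y^k}(v^k)$ and $d_k=\|x^k-\tilde v^k\|$.

**Lemma 3.** For every $k$,
$$
\|v^k-x^k\|\le\sigma_k,\quad (\tau+b_k)\|p^k\|\le\sigma_k+d_k,\quad \tau\|p^k\|\le\sigma_k,\quad d_k\le b_k\|p^k\|\le h. \tag{14}
$$

**Proof.** Since $\tilde v^k=P_{y^k}(v^k-b_kp^k)$, we have $d_k\le b_k\|p^k\|$. If the first inequality holds at $k$, the triangle inequality gives the second. The third and fourth then follow, using (13).

The first inequality holds at $k=0$. By (4), $\xi=p^k+\alpha_kq^k$ is a subgradient of $\mathcal L(\cdot,y^{k+1})$ at $\tilde v^k$. Moreover,
$$
v^{k+1}-\tilde v^k-\tau\xi=(b_k-\lambda_k)p^k-\lambda_kq^k.
$$
Thus (5) and $\tau\alpha_k\le\lambda_k/2$ give $\|v^{k+1}-x^{k+1}\|\le\sigma_{k+1}$. ∎

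We replace the variable metric of [3] by an estimate function, in the spirit of dual averaging [12]. On $\mathcal V$, define
$$
F_k(v)=\tfrac12\|v-v^k\|^2+\tau\mathcal L(v,y^k),\qquad E_k(v)=F_k(v)-F_k(x^k)\ge\tfrac12\|v-x^k\|^2,
$$
and let $\mathcal E_k(\eta)=E_k(v)+\frac12\|w-w^k\|^2$.

**Theorem 1.** Let $\chi_k=\frac12c_k^2+(1-\theta_k)c_kd_k$ and $\tilde\eta^k=(\tilde v^k,\tilde w^k)$. For all $\eta\in\mathcal Z$,
$$
\begin{aligned}
\lambda_k\operatorname{Gap}(\tilde\eta^k;\eta)+\tau\alpha_k\Theta_k(v,y^k+\tilde w^k)&+\tfrac12\theta_k(2-\theta_k)(d_k^2+\|\delta^k\|^2)\\
&\le\mathcal E_k(\eta)-\mathcal E_{k+1}(\eta)+\chi_k .
\end{aligned} \tag{15}
$$
If iteration $k$ is full and $\zeta^k=(\tilde v^k+2\tau p^k,w^k)$, then also
$$
\begin{aligned}
\lambda_k\operatorname{Gap}(\tilde\eta^k;\eta)&\le\tfrac12\|\eta-\zeta^k\|^2-\mathcal E_{k+1}(\eta)+\chi_k,\\
\|\eta-\zeta^k\|^2&\le2\mathcal E_k(\eta)+4\tau^2\|p^k\|^2 .
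\end{aligned} \tag{16}
$$

**Proof.** We omit the index $k$ where no confusion can arise. By (11), $F_{k+1}$ differs by a constant from
$$
B(v)=E_k(v)+\lambda\langle p+q,v-\tilde v\rangle+\tau\alpha[\Theta(v,\tilde w)-\Theta(v,y)].
$$
Hence $E_{k+1}=B-\min_{\mathcal V}B$. From $E_k(\tilde v)\ge d^2/2$ and (4),
$$
E_k(v)\ge\tfrac12d^2+\tfrac12\|v-\tilde v\|^2-b\langle p,v-\tilde v\rangle+\tau\Theta(v,y). \tag{17}
$$
Combine (17), with weight $\theta$, and $E_k(v)\ge\frac12\|v-x\|^2$, with weight $1-\theta$. In $B$, the terms in $p$ cancel, and the $\Theta$ terms are nonnegative because $\alpha\le\theta$. Writing $x_\theta=(1-\theta)x+\theta\tilde v$, we obtain
$$
B(v)\ge\tfrac12\theta(2-\theta)d^2+\tfrac12\|v-x_\theta\|^2+\lambda\langle q,v-\tilde v\rangle\ge\tfrac12\theta(2-\theta)d^2-\chi .
$$
On the other hand, (4) at $w=\tilde w$ and $\lambda\ge2\tau\alpha$ give
$$
B(v)\le E_k(v)+\lambda[\mathcal L(v,\tilde w)-\mathcal L(\tilde v,\tilde w)]-\tau\alpha\Theta(v,y+\tilde w).
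$$
The optimality condition of (9) gives
$$
\begin{aligned}
\lambda[\mathcal L(\tilde v,w)-\mathcal L(\tilde v,\tilde w)]&\le\theta\langle\delta,w-\tilde w\rangle\\
&=\tfrac12\|w-w^k\|^2-\tfrac12\|w-w^{k+1}\|^2-\tfrac12\theta(2-\theta)\|\delta\|^2 .
\end{aligned} \tag{18}
$$
These three estimates prove (15).

In a full iteration, $y^{k+1}=\tilde w$ and $v^{k+1}=\tilde v+\tau(p-q)$. Thus $2\tau q$ is a subgradient of $F_{k+1}$ at $\tilde v$, and $\min F_{k+1}\ge F_{k+1}(\tilde v)-c^2/2$. It follows that
$$
\begin{aligned}
E_{k+1}(v)&\le\tfrac12\|v-\tilde v\|^2+\tau\langle q-p,v-\tilde v\rangle+\tau[\mathcal L(v,\tilde w)-\mathcal L(\tilde v,\tilde w)]+\tfrac12c^2\\
&\le\tfrac12\|v-\tilde v-2\tau p\|^2+2\tau[\mathcal L(v,\tilde w)-\mathcal L(\tilde v,\tilde w)]+\tfrac12c^2 .
\end{aligned}
$$
The second line uses $q-p=(p+q)-2p$ and (4). Adding (18) gives the first inequality in (16). The second follows from (17) by completing the square. ∎

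### 3.2. Convergence Rate

Under (12), $\chi_k\le\frac32c_k^2$, because $d_k\le h=c_k$ in a clipped iteration. It remains to bound the sum of these errors and to count the iterations that are not full.

Fix $t$, and let all sums run over $0\le k<t$. Let $N_s$ be the number of short iterations among them. Put $G_k=2\tau\alpha_k\Theta_k(v^*,y^k+\tilde w^k)$ and
$$
G=\sum G_k,\quad C=\sum c_k^2,\quad S_v=\sum\theta_kd_k^2,\quad S_w=\sum\theta_k\|\delta^k\|^2,\quad X=C+N_sh^2 .
$$
At most $X/h^2$ of these iterations are not full.

**Lemma 4.** For every $\rho>0$ and every matrix $A$,
$$
X\le\tfrac92\sigma_0^2+4S_v+28C, \tag{19}
$$
$$
C\le\frac h\rho G+2\tau M_A(\rho)\sqrt{XS_w}. \tag{20}
$$

**Proof.** Let $U_k=\max\{\sigma_k-h/3,0\}$ and $\pi_k=(4\theta_kd_k^2+27c_k^2)/(6h)$. If $\theta_k=1$, then (11) and (14) give
$$
\sigma_{k+1}\le\frac{\tau(\sigma_k+d_k)}{\tau+b_k}+\frac32c_k. \tag{21}
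$$
In this case we also have
$$
\frac{d_k}3+\frac32c_k\le\frac h6+\frac{(d_k+\frac92c_k)^2}{6h}\le\frac h6+\pi_k .
$$
Consider the three types of iteration.

- In a full iteration, $\sigma_k\le h/2$. Thus $\sigma_{k+1}\le h/3+\pi_k$, and $U_{k+1}\le\pi_k$.
- In a short iteration, $b_k\sigma_k=\tau h$ and $U_k>h/6$. The first term of (21) equals $\sigma_k-\tau(h-d_k)/(\tau+b_k)$, which is at most $\sigma_k-(h-d_k)/3$. Hence $U_{k+1}\le U_k-h/6+\pi_k$.
- In a clipped iteration, $\sigma_{k+1}\le\sigma_k+d_k+\frac32h\le\sigma_k+\frac52h$. Hence $U_{k+1}\le U_k+\pi_k$.

Summation gives $N_sh^2\le6hU_0+4S_v+27C$. Since $6hU_0\le\frac92\sigma_0^2$, this proves (19).

Next, let $l_k=\|w^k-y^k\|$. By (11),
$$
l_{k+1}\le(1-\alpha_k)l_k+(\theta_k-\alpha_k)\|\delta^k\|.
$$
As $l_0=0$, we get $\sum\alpha_kl_k\le\sum(\theta_k-\alpha_k)\|\delta^k\|$. With $\kappa=2\tau M_A(\rho)$, Lemma 2 gives
$$
c_k\le G_k/\rho+\kappa\alpha_k(l_k+\|\delta^k\|).
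$$
Multiplying by $c_k\le h$ and summing yields
$$
C\le\frac h\rho G+\kappa\sum[h(\theta_k-\alpha_k)+c_k\alpha_k]\,\|\delta^k\| .
$$
The bracket equals $c_k\theta_k$ in a full iteration and is at most $h\theta_k$ otherwise. The Cauchy–Schwarz inequality and $\theta_k^2\le\theta_k$ now give (20). ∎

Let $j$ be the first full iteration. For $t>j$, define
$$
\Lambda_t=\sum_{k=j}^{t-1}\lambda_k,\qquad \bar\eta_t=\frac1{\Lambda_t}\sum_{k=j}^{t-1}\lambda_k\tilde\eta^k .
$$

**Theorem 2.** Let $\rho>0$ be arbitrary. Run the LPD-CM with $h=\rho/10$ and $40\tau M(\rho)\le1$, and put $N=3000R^2/\rho^2$.

1. At most $N$ iterations are not full. For all $t>N$ and all $\eta\in\mathcal Z$,
$$
\operatorname{Gap}(\bar\eta_t;\eta)\le\frac{(\|\eta-\eta^*\|+6R)^2}{4\tau(t-N)}. \tag{22}
$$
2. The sequences $\eta^k$ and $\tilde\eta^k$ converge to the same saddle point.
3. The gap of the mean of $\tilde\eta^k$ over $\lfloor t/2\rfloor\le k<t$ is at most $o(1/t)$, uniformly for $\eta$ in bounded subsets of $\mathcal Z$.

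Taking $\rho=80R/\sqrt t$ and $\tau=1/(40M(\rho))$ gives (3), when $R$ and $M(\rho)$ are positive.

**Proof.** *Initial estimates.* Apply Lemma 1 at $x=v^*$, with $y=w^*$ and $p=0$. It gives a subgradient $\xi=J^T(w^0-w^*)$ of $\mathcal L(\cdot,w^0)$ at $v^*$. By Lemma 2, $\tau\|\xi\|\le0.04\|w^0-w^*\|$. Strong convexity gives $E_0(v^*)\le\frac12\|v^*-v^0+\tau\xi\|^2$, and (5) gives $\sigma_0\le\|v^0-v^*\|+2\tau\|\xi\|$. Therefore
$$
2\mathcal E_0(\eta^*)\le1.1R^2,\qquad \sigma_0^2\le1.1R^2. \tag{23}
$$

*Part 1.* Summing (15) at $\eta=\eta^*$ gives
$$
G+S_v+S_w+2\mathcal E_t(\eta^*)\le1.1R^2+3C. \tag{24}
$$
Use (20) with $A=0$, so that $(2\tau M_0(\rho))^2\le1/200$. Young's inequality, followed by (19), (23) and (24), gives
$$
C\le\frac{G+S_w}{10}+\frac X{80}\le\frac{G+S_v+S_w}{10}+\frac{9\sigma_0^2}{160}+0.35C\le0.172R^2+0.65C .
$$
Consequently, for every $t$,
$$
C\le\tfrac12R^2,\qquad G+S_v+S_w+2\mathcal E_t(\eta^*)\le2.6R^2,\qquad X\le30R^2. \tag{25}
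$$
Thus at most $30R^2/h^2=N$ iterations are not full.

If $j=0$, then $4\tau^2\|p^j\|^2\le4\sigma_0^2\le4.4R^2$. If $j\ge1$, some iteration is not full, so $4\tau^2\|p^j\|^2\le h^2\le30R^2$. In both cases, (16) and (25) give $\|\zeta^j-\eta^*\|^2\le33R^2$.

Add the first inequality of (16) at $k=j$ to (15) for $j<k<t$. By convexity,
$$
\Lambda_t\operatorname{Gap}(\bar\eta_t;\eta)\le\tfrac12\|\eta-\zeta^j\|^2-\mathcal E_t(\eta)+\sum_{k=j}^{t-1}\chi_k. \tag{26}
$$
Since $\sum\chi_k\le\frac34R^2$ and $\Lambda_t\ge2\tau(t-N)$, this proves (22).

*Part 2.* For large $k$, all iterations are full and $y^k=w^k$. By (25), $(x^k,w^k)$ is bounded, and $d_k$, $\delta^k$ and $q^k$ tend to zero. Then (21) gives $\sigma_k\to0$. By (14), $p^k$, $v^k-x^k$ and $v^k-\tilde v^k$ also tend to zero.

Let $\eta^\infty\in\mathcal Z$ be a cluster point of $\eta^k$. For large $k$, (4) and (18) give
$$
\operatorname{Gap}(\tilde\eta^k;\eta)\le\langle p^k+q^k,\tilde v^k-v\rangle+\frac1{2\tau}\langle\delta^k,w-\tilde w^k\rangle\longrightarrow0 .
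$$
By lower semicontinuity, $\eta^\infty$ is a saddle point. Since $\sum\chi_k<\infty$, (15) shows that $\mathcal E_k(\eta^\infty)$ converges. For large $k$,
$$
\mathcal E_k(\eta^\infty)\le\tfrac12\|\eta^\infty-\eta^k\|^2+\tau[f(v^\infty)-f(x^k)+\langle w^k,\Phi(v^\infty)-\Phi(x^k)\rangle].
$$
Along a subsequence converging to $\eta^\infty$, the upper limit of the right side is nonpositive. Hence $\mathcal E_k(\eta^\infty)\to0$, and $(x^k,w^k)\to\eta^\infty$.

*Part 3.* Inequality (26) remains valid when the average starts at any full iteration. For large $t$, start it at $\lfloor t/2\rfloor$. Its right side is then at most
$$
\tfrac12\|\eta-\zeta^{\lfloor t/2\rfloor}\|^2-\tfrac12\|\eta-(x^t,w^t)\|^2+\sum_{k\ge\lfloor t/2\rfloor}\chi_k .
$$
This tends to zero uniformly on bounded sets, while the total weight is at least $\tau t$. ∎

The parameter $\tau$ can be found automatically, because (26) holds for all $\tau,h>0$ and yields a computable stopping test.

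**Corollary 1.** Let $D\ge R$ and $\epsilon$ be given positive numbers. For $t=1,2,4,\dots$, run $t$ iterations from $\eta^0$ with $h=8D/\sqrt t$ and $\tau=32D^2/(\epsilon t)$. Stop if a full iteration has occurred and
$$
(D+\|\zeta^j-\eta^0\|)^2+3C\le2\epsilon\Lambda_t .
$$
The output satisfies $\operatorname{Gap}(\bar\eta_t;\eta)\le\epsilon$ for all $\eta\in\mathcal Z$ with $\|\eta-\eta^0\|\le D$. The total number of iterations is at most
$$
4+4\inf_{\rho>0}\Big\{\frac{6400D^2}{\rho^2}+\frac{1280M(\rho)D^2}{\epsilon}\Big\}. \tag{27}
$$

**Proof.** The accuracy follows from (26). Suppose that $t$ is at least the expression in braces for some $\rho$. Then $10h\le\rho$ and $40\tau M(10h)\le1$. The proof of Theorem 2 gives $\Lambda_t\ge\tau t$, $C\le D^2/2$ and $\|\zeta^j-\eta^0\|\le(1+\sqrt{33})D$. The left side of the test is therefore at most $64D^2\le2\epsilon\Lambda_t$. Summing the run lengths gives (27). ∎

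**Remark 1.** In [3], $\Phi$ is continuously differentiable, but $\langle w,\Phi(\cdot)\rangle$ is required to be convex only on $\mathcal V$. In that setting, Lemma 2 is the only step that needs more. Its conclusions hold trivially if $M_A(\rho)$ is replaced by a bound on $\|\nabla\Phi\|$ at $v^*$ and at the predicted points. With such a bound in place of $M(\rho)$, Theorem 2 therefore covers that setting too, without Lipschitz continuity of $\nabla\Phi$.

Algorithm 1 summarizes the method.

> **Algorithm 1: LPD-CM**
>
> **Input:** $\tau,h>0$, $v^0\in\mathbb R^n$, $w^0\in\mathcal W$, and the number of iterations $t$.
>
> 1. Set $y^0=w^0$ and $\sigma_0=\|v^0-P_{w^0}(v^0)\|$.
> 2. For $k=0,\dots,t-1$:
>    - *Prediction:* compute $b_k$ by (12), solve (8) and (9), and form (10).
>    - *Correction:* compute $\theta_k$ and $\alpha_k$ by (12), and apply (11).
> 3. Return $\bar\eta_t$ if a full iteration has occurred.

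### 3.3. Smaller Regularization Factors

The constant $40$ in Theorem 2 is needed only to control the short and clipped iterations. Elsewhere the steps can be much larger.

Fix $\beta\ge2\tau$ and $\gamma\in(0,1]$. Once a full iteration has occurred, call iteration $k$ *long* if $y^k=w^k$ and $\beta\sigma_k\le\tau h$. In a long iteration, replace (12) by
$$
b_k=\beta,\qquad \theta_k=\alpha_k=\min\Big\{\gamma,\frac h{\beta\|q^k\|}\Big\}. \tag{28}
$$

**Theorem 3.** For $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$, there are positive constants $\kappa_1,\kappa_2,K$, depending only on $\gamma$ and $\varepsilon$, with the following property. Suppose that
$$
\beta M_A(\rho)\le(1-\varepsilon)(2-\gamma)
$$
for some $\rho>0$ and some matrix $A$. Take $\tau=\kappa_1\beta$ and $h=\kappa_2\rho$, and put $N=1+KR^2/\rho^2$. Then all but at most $N$ iterations are long with $\theta_k=\gamma$, and the iterates converge to a saddle point. For $t>N$ and $\eta\in\mathcal Z$,
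$$
\operatorname{Gap}(\bar\eta_t;\eta)\le\frac{(\|\eta-\eta^*\|+KR)^2}{2\gamma\beta(t-N)} .
$$

The proof is in Appendix A.

**Corollary 2.** Let $\Phi$ be differentiable at $v^*$, and let $\Pi>\frac14\|\nabla\Phi(v^*)\|^2$. There are parameters, independent of the starting point, for which the conclusions of Theorem 3 hold and $r_ks_k=\Pi$ in all but finitely many iterations.

**Proof.** Choose $\gamma$ and $\varepsilon$ with $\Pi^{-1/2}\|\nabla\Phi(v^*)\|<(1-\varepsilon)(2-\gamma)$, and set $\beta=((1+\kappa_1)\Pi)^{-1/2}$. For $A=\nabla\Phi(v^*)$, we have $M_A(\rho)\to\|A\|$ as $\rho\to0$. Thus Theorem 3 applies for small $\rho$. In a long iteration, $r_ks_k=1/((\tau+\beta)\beta)=\Pi$. ∎

**Remark 2.** The coefficient $1/4$ is approached by making the relaxation $\gamma$ small. The factor $(2-\gamma)^2$ behind it is familiar from relaxed correction steps. It appears in [13] with the Jacobian at each predicted point. The new feature here is that the Jacobian at one saddle point suffices for global convergence.

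## 4. EXAMPLES

### 4.1. An Exponential Coupling Operator

The test problem of [3] has $\Phi(v)=e^{Hv}-\mathbf b$ and $\mathcal W=\mathbb R^m_+$. Let $H_{\max}$ be the largest row norm of $H$. Since $\nabla\Phi(v)=\operatorname{diag}(e^{H(v-v^*)})\nabla\Phi(v^*)$, we have
$$
M(\rho)\le e^{\rho H_{\max}}\|\nabla\Phi(v^*)\|.
$$
Taking $\rho=1/H_{\max}$ in (27) gives
$$
O\big(1+H_{\max}^2D^2+\|\nabla\Phi(v^*)\|D^2/\epsilon\big)
$$
iterations, for arbitrary $f$ and $g$. By comparison, the Lipschitz constant of $\Phi$ on the ball of radius $D$ around $v^*$ is $e^{DH_{\max}}\|\nabla\Phi(v^*)\|$ already for $m=1$. The exponential factor in bounds based on that constant is replaced by an additive quadratic term.

### 4.2. A Worst-Case Coupling Operator

Consider a deterministic method that knows $\mathcal V$, $\mathcal W$ and $g$. A *query* $(u,w,r)\in\mathbb R^n\times\mathcal W\times(0,\infty)$ returns
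$$
x=\arg\min\{\mathcal L(v,w)+\tfrac r2\|v-u\|^2\mid v\in\mathcal V\},
$$
together with $f(x)$, $\Phi(x)$ and the whole matrix $\nabla\Phi(x)$. All other computation is free. The construction below combines the resisting oracle of Nemirovsky and Yudin [14] with nested sets of indistinguishable components.

**Theorem 4.** Let $t\ge1$ and $\Gamma>0$. For suitable $n$ and $m$, and every such method making $t$ queries, there is an instance of (1) with the following properties.

1. The Jacobian $\nabla\Phi$ is bounded and Lipschitz, and there is a saddle point with $\|v^*\|=\|w^*\|=1$.
2. On the ball of radius $1/(4\sqrt{t+1})$ around $v^*$, $\Phi$ is affine and $\|\nabla\Phi\|=1$.
3. The output $\bar\eta\in\mathcal Z$ satisfies $\operatorname{Gap}(\bar\eta;\eta^*)\ge\Gamma$.

With $\eta^0=0$, these instances have $R=\sqrt2$ and $M(R/(8\sqrt t))=1$. Hence no function of $t$, $R$ and $M(R/(8\sqrt t))$ bounds the gap.

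**Proof.** *The instances.* Put $T=t+1$ and $a=T^{-1/2}$. Choose $K>8\sqrt T$ with $Ka/4\ge\Gamma+1$. Let $Q=\lceil K/a\rceil$, $n=2T$ and $m=Q^t$. Take $\mathcal V=\mathbb R^n$, $\mathcal W=\{w\ge0\mid\sum w_i\le1\}$ and $g=0$.

With $\nu=Ka/(8T)$, define
$$
\operatorname{smax}(y)=\max\Big\{\langle\pi,y\rangle+\frac\nu2(1-\|\pi\|^2)\ \Big|\ \pi\ge0,\ \sum\pi_i=1\Big\}.
$$
This function is convex and at least $\max_iy_i$. Its gradient is the maximizer $\pi$, which is Lipschitz in $y$. An argument at least $\nu$ below the largest has $\pi_i=0$ and can be deleted. For a single argument, $\operatorname{smax}$ is the identity.

We will choose orthonormal vectors $e_1,\dots,e_T$ and sets $\{1,\dots,m\}=I_0\supset\dots\supset I_t=\{i^*\}$ with $|I_k|=Q^{t-k}$. Writing $z_i=\langle e_i,v\rangle$, set
$$
f=a\sum_{i=1}^T|z_i|,\qquad \psi_0=1-a\sum_{i=1}^Tz_i,\qquad \psi_i=K\Big(\frac a2-\frac{ia}{4T}-z_i\Big)\quad(1\le i\le T).
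$$
The components of $\Phi$ are
$$
\phi_i=\operatorname{smax}(0,\psi_1,\dots,\psi_k)\quad(i\in I_k\setminus I_{k+1},\ k<t),\qquad \phi_{i^*}=\operatorname{smax}(\psi_0,\psi_1,\dots,\psi_T).
$$

Let $v^*=a\sum e_i$, and let $w^*$ be the coordinate vector with index $i^*$. If $\|v-v^*\|\le a/4$, then $|\psi_0|\le a/4$ and $\psi_i\le-Ka/4$ for $i\ge1$. On this ball, $\phi_{i^*}=\psi_0$ and all other components vanish. Also,
$$
\mathcal L(v,w^*)\ge f(v)+\psi_0(v)\ge1=\mathcal L(v^*,w)
$$
for all $(v,w)\in\mathcal Z$. This proves the first two properties.

*The answers.* At the $k$-th query $(u_k,w,r)$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and $u_1,\dots,u_k$. Let $I_k$ consist of the $Q^{t-k}$ indices in $I_{k-1}$ with the smallest weights $w_i$. Their total weight is at most $1/Q\le a/K$.

Answer according to the truncated instance in which $f$ is replaced by $f_k=a\sum_{i\le k}|z_i|$, and every component in $I_k$ by $\operatorname{smax}(0,\psi_1,\dots,\psi_k)$. This instance depends only on choices already made. Let $x$ be the minimizer of its subproblem.

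The point $x$ lies in the span of $u_k,e_1,\dots,e_k$, to which all later $e_i$ will be orthogonal. The derivative of the coupling term along $e_k$ is at most $a$ in absolute value, and $\langle u_k,e_k\rangle=0$. Hence $z_i(x)=0$ for all $i\ge k$. In particular, $\psi_i(x)\le\psi_k(x)-2\nu$ for $i>k$. With $\omega=\max_{i\le k}(-z_i(x))\ge0$, we also have
$$
\max_{1\le i\le k}\psi_i(x)-\nu\ge K(a/8+\omega)>1+\sqrt T\omega\ge\max\{0,\psi_0(x)\}.
$$
Thus the truncated and final coupling operators coincide near $x$. Moreover, $f\ge f_k$, with equality at $x$. So $x$ is a local, hence global, minimizer of the final subproblem, and the answer is valid for the final instance.

*The output.* Choose $e_T$ orthogonal to $e_1,\dots,e_t$, $u_1,\dots,u_t$ and $\bar v$. This is possible because $n=2t+2$. Then
$$
\operatorname{Gap}(\bar\eta;\eta^*)\ge\psi_T(\bar v)-1=Ka/4-1\ge\Gamma .\qquad∎
$$

## 5. CONCLUSION

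For an SPP with a convex coupling operator, the $O(1/t)$ rate requires no smoothness and no control of the coupling along the trajectory. Its constant depends only on the coupling within distance of order $R/\sqrt t$ from a solution, and this order cannot be reduced. The condition on the regularization factors can likewise be imposed at a single saddle point. We have not optimized the numerical constants, and we do not claim that $1/4$ is the smallest possible coefficient. The lower bound uses a very large number of components, so smaller radii may suffice when $m$ is fixed.

## APPENDIX A

We prove Theorem 3. Rule (28) satisfies (13), so Lemma 3 and Theorem 1 remain valid. The words *full* and *short* now refer only to iterations using (12). A long iteration with $\theta_k<\gamma$ has $c_k=h$ and is counted as clipped. Call an iteration *regular* if it is full, or long with $\theta_k=\gamma$.

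Keep the sums of Section 3.2, and put $S=S_v+S_w$. Let $C'$ be the part of $C$ from iterations that are not long, and let $Y=R^2+C'$. Write $\mu=\beta M_A(\rho)$ and $\iota=\beta h/(2\tau\rho)=\kappa_2/(2\kappa_1)$. Assume $\kappa_1\le1/50$ and $\iota\le1/8$. Then $\tau M_A(\rho)\le0.04$, so (23) holds. The symbol $\lesssim$ hides factors depending only on $\gamma$ and $\varepsilon$.

*Step 1: errors in long iterations.* Since $\lambda_k\le\beta\alpha_k$ in every iteration, Lemma 2 gives
$$
c_k\le\iota G_k/h+\lambda_kM_A(\rho)\|\tilde w^k-y^k\|. \tag{29}
$$
In a long iteration, the last term is $\theta_k\mu\|\delta^k\|$. Replacing $c_k$ by the minimum of itself and this term decreases $2\chi_k$ by at most $4\iota G_k$, because $c_k,d_k\le h$. Therefore
$$
\begin{aligned}
2\chi_k&\le\theta_k^2\mu^2\|\delta^k\|^2+2\theta_k(1-\theta_k)\mu\|\delta^k\|d_k+4\iota G_k\\
&\le(1-\varepsilon)\theta_k(2-\theta_k)(\|\delta^k\|^2+d_k^2)+4\iota G_k .
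\end{aligned}
$$
The second line uses $\mu\le(1-\varepsilon)(2-\theta_k)$ and $2(1-\theta_k)\|\delta^k\|d_k\le(1-\theta_k)^2\|\delta^k\|^2+d_k^2$. Summing (15) at $\eta^*$ gives
$$
\tfrac12G+\varepsilon S+2\mathcal E_t(\eta^*)\le1.1R^2+3C'.
$$
Thus $G$, $S$, $\mathcal E_t(\eta^*)$, $\sum\chi_k$ and $C$ are all $\lesssim Y$.

*Step 2: the remaining errors.* In a regular long iteration, $\sigma_k\le h/6$ and $\sigma_{k+1}\le\sigma_k+d_k+\frac32c_k$. Hence
$$
U_{k+1}\le\frac{(3d_k+\frac92c_k)^2}{6h}\lesssim\frac{\theta_kd_k^2+c_k^2}{h}.
$$
The other cases in the proof of (19) are unchanged, so $X\lesssim Y$.

Repeat the proof of (20), using (29) and summing $c_k^2$ only over iterations that are not long. Long iterations have $l_k=0$ and $\theta_k=\alpha_k$, so they contribute nothing to the bound on $\sum\alpha_kl_k$. We obtain
$$
C'\le\iota G+4\kappa_1\sqrt{XS_w}\lesssim(\iota+\kappa_1)Y .
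$$
The hidden factor does not depend on $\kappa_1$ or $\iota$. Fix these two numbers so small that $C'\le Y/2$. Then $Y\le2R^2$ for every $t$. In particular, the number of iterations that are not regular is $\lesssim R^2/h^2$.

*Step 3: the number of full iterations.* Put $\nu=2\gamma/3$ and $a_k=d_k+\frac32c_k$. In a regular iteration, $\sigma_k\le h/2$ and $\lambda_k/(\tau+b_k)\ge\nu$. By (11) and (14), $\sigma_{k+1}\le(1-\nu)\sigma_k+a_k$, and hence
$$
\sigma_{k+1}^2\le(1-\nu)\sigma_k^2+a_k^2/\nu .
$$
Sum this over each maximal run of regular iterations. Every run starts at $k=0$ or follows an iteration that is not regular. Step 2 therefore gives $\sum_{k\text{ regular}}\sigma_k^2\lesssim R^2$.

After a regular iteration, $y^k=w^k$ and a full iteration has already occurred. If the next iteration is full, it must therefore have $\sigma_k>\kappa_1h$. It follows that the number of full iterations with $k\ge1$ is $\lesssim R^2/h^2$. This proves the stated count.

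*Step 4: rate and convergence.* As in Theorem 2, $\|\zeta^j-\eta^*\|\lesssim R$. All long iterations follow $j$, so $\Lambda_t\ge\gamma\beta(t-N)$. Inequality (26) and $\sum\chi_k\lesssim R^2$ give the rate, after enlarging $K$ if necessary.

Eventually all iterations are regular and long, with $y^k=w^k$. The preceding bounds show that $\sigma_k$, $d_k$, $\delta^k$ and $q^k$ tend to zero. The proof of Theorem 2, part 2, now applies with $\beta$ in place of $2\tau$. ∎
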